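# A sharp square-root limit for generative models of polynomial chaos coefficients: affine elliptic PDEs at fixed degree or small contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GenMod method of Wentz and Doostan describes polynomial chaos coefficients by a low-dimensional generative model. We ask how much any such model can save over an ordinary Legendre expansion. We study the worst case over scalar outputs of a diffusion equation with coefficient $1-\sum_{j\le d}b_j(x)Y_j$ and uniform inputs, when only bounds $\|b_j\|_\infty\le r_j$ with $\sum_jr_j\le\theta<1$ are known.

If the coefficient vectors up to degree $p$ can be covered by $e^H$ balls of radius $\varepsilon$, then one fixed set of $O(1+H^2)$ Legendre terms approximates all of them to accuracy $O(\varepsilon)$. The constants are independent of $d$ and of the $r_j$. The accuracy constant grows at most exponentially in $p$, and is independent of $p$ if $\theta$ is below an absolute constant. Up to logarithms and this change of accuracy, the size of a Lipschitz generative model and the number of nonadaptive solution evaluations are therefore at least the square root of the number of Legendre terms.

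The exponent is sharp. For equal $r_j$, a sum of decaying terms reaches accuracy of order $d^{-m}$ from $O(d^m)$ Monte Carlo samples, where a sparse expansion needs order $d^{2m}$ terms. This holds for $m=1$ on any domain and for every fixed $m$ on an interval. For unrestricted degree, a polynomial bound holds at every $\theta<1$, but its exponent must diverge as $\theta\to1$.

**Keywords:** uncertainty quantification; polynomial chaos; generative models; metric entropy; lower bounds

## 1. Introduction

A standard way to propagate uncertainty through a partial differential equation (PDE) is to expand a quantity of interest (QoI) in orthonormal polynomials of the random inputs,
$$u(Y)=\sum_\alpha c_\alpha\psi_\alpha(Y),$$
and to fit this polynomial chaos (PC) expansion to $N$ solution evaluations. With many inputs, the candidate terms far outnumber the affordable evaluations, so the fit needs a prior assumption. Sparsity is the usual choice [4]. For elliptic problems it is justified by decay estimates for the $c_\alpha$ [5, 6].

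Wentz and Doostan [1] proposed using the form of those estimates directly. Building on compressed sensing with generative models [2, 3], their GenMod method writes the coefficient vector as a signed decay law with $2d+1$ parameters plus a sparse correction. Their recovery theorem treats the Legendre matrix with random column signs and any $L$-Lipschitz model on a $k$-dimensional ball of radius $R$. With $\ell$ corrections and $P$ polynomials of degree at most $p$, it asks for a sample size of order
$$3^p\log^4(P)\,\big(k\log(LR/\delta)+\ell\log P\big),\tag{1}$$
where $\delta$ is a slack term. The error bound includes the distance from the true coefficients to the model. The theorem leaves open how large $k$ and $\ell$ must be for that distance to be small. The authors suggest trying other models, including sums of decaying terms and neural networks.

Existing lower bounds do not settle how much these could gain. Liu and Scarlett [7] and Kamath, Karmalkar and Price [8] construct generators that are hard to invert, without reference to a PDE. Cohen, DeVore, Petrova and Wojtaszczyk [10] show that metric entropy governs stable nonlinear approximation in Hilbert spaces, but the entropy of the class must still be found. Bachmayr and Cohen [11] compare Legendre and low-rank approximations of the solution manifold of one known PDE.

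The closest work is by Adcock, Dexter and Moraga [9]. For holomorphic functions with anisotropy sequence $r$, they bound the error from $N$ measurements below by a multiple of $(\sum_{j>N}r_j^2)^{1/2}$. This identifies the optimal algebraic rates in infinite dimensions. However, it vanishes for $N\ge d$, and the functions in their class need not be PDE outputs.

### 1.1. Our contribution

We prove a lower bound for actual PDE outputs that applies to every admissible sequence $r$ and every accuracy. At fixed degree, or at any degree when $\theta$ is small, the required number of Legendre terms is at most quadratic in the entropy, after a constant-factor change of accuracy (Theorem 1). In these regimes no change of generator can bring the last factor of (1) below the square root of the number of terms, up to logarithms. The same limit holds for the sample size of any nonadaptive method, and of any adaptive method that tolerates data errors as large as its target accuracy (Corollary 1).

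For equal $r_j$ we show that sums of decaying terms attain the square root. In the same example, the original GenMod model with $o(d^2)$ corrections has a worst-case error of no smaller order than a first-order expansion (Theorem 2). We also show that the restriction to fixed degree or small contrast cannot simply be dropped (Theorem 3).

These are worst-case statements. A method may use the domain, the source, the QoI functional and the bounds $r_j$, but not the functions $b_j$.

Section 2 defines the problem and the models, and Section 3 collects known results. Section 4 states our theorems, and Section 5 proves them, with two auxiliary proofs deferred to Appendix A. Section 6 discusses limitations.

## 2. Methods

### 2.1. PDE

Let $\mathcal D$ be a bounded domain of any spatial dimension, and give $V=H_0^1(\mathcal D)$ the gradient inner product. Fix $f,Q\in V^*$. Let $Y$ be uniform on $\Gamma=[-1,1]^d$, and fix
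$$r_1\ge\dots\ge r_d>0,\qquad \sum_jr_j\le\theta<1,\qquad \tau:=\frac1{1-\theta}.$$
For real functions $b_j$ with $\|b_j\|_\infty\le r_j$, let $U(y)\in V$ solve
$$-\nabla\cdot\Big(\big(1-\textstyle\sum_jb_j(x)y_j\big)\nabla U(y)\Big)=f.\tag{2}$$
The QoI is $u(y)=Q(U(y))$, and $\mathcal U_r$ is the set of all QoIs obtained by varying the $b_j$. These problems satisfy Assumptions 1 and 2 of [1], the latter with the sequence $\tau r$.

Write $U_0=U(0)$, and let $q\in V$ represent $Q$. We assume $Q(U_0)\ne0$, scale so that $Q(U_0)=1$, and put $M=\|q\|_V\|U_0\|_V$. We also use the set of finite mixtures
$$\mathcal C_r=\operatorname{conv}\{\phi_s:s\in\Gamma\},\qquad \phi_s(y)=\Big(1-\sum_jr_js_jy_j\Big)^{-1}.$$
Lemma 2 shows that $\mathcal C_r\subseteq\mathcal U_r$.

### 2.2. Polynomial chaos expansion

Let $\psi_\alpha$ be the tensor Legendre polynomials, orthonormal for the law of $Y$, with positive leading coefficients. Given $1\le p\le\infty$, set
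$$c_\alpha(u)=\langle u,\psi_\alpha\rangle,\qquad \mathbf c(u)=(c_\alpha(u))_{|\alpha|\le p}.$$
For finite $p$ this vector has $P=\binom{d+p}{p}$ entries. We compare two quantities.

- The *term count* $T(\varepsilon)$ is the least size of an index set $\Lambda$ such that $\sum_{\alpha\notin\Lambda,\,|\alpha|\le p}c_\alpha(u)^2\le\varepsilon^2$ for all $u\in\mathcal U_r$.
- The *entropy* $H(\mathcal A,\varepsilon)$ is the natural logarithm of the least number of closed $\ell_2$ balls of radius $\varepsilon$ that cover $\mathbf c(\mathcal A)$.

The set $\Lambda$ does not depend on $u$. An upper bound on $T$ therefore also applies to best sparse approximation.

### 2.3. Generative models based on coefficient decay

For finite $p$, a general model consists of an $L$-Lipschitz map $G:\Omega\to\mathbb R^P$, where $\Omega$ lies in a ball of radius $R$ in $\mathbb R^k$, and a sparsity level $\ell\le P$. It represents the set
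$$S=\{G(z)+\nu:z\in\Omega,\ \|\nu\|_0\le\ell\}.\tag{3}$$
GenMod uses the coefficients
$$\zeta_\alpha\,z_0\frac{|\alpha|!}{\alpha!}\prod_j(1+\alpha_j)^{h_j}e^{-g_j\alpha_j}+\nu_\alpha,\qquad z_0\ge0,\quad\zeta_\alpha=\pm1.\tag{4}$$

Following the suggestion in Remark 1 of [1], we also consider sums. For integers $m,J\ge1$, let $\mathcal M_{m,J}$ consist of the polynomials
$$g(y)+\sum_{n=m+1}^{2m}\sum_{t=1}^J\lambda_{n,t}(s_{n,t}\cdot y)^n,\qquad \deg g\le m,\quad|\lambda_{n,t}|\le1,\quad\|s_{n,t}\|_2\le1.\tag{5}$$
The monomial coefficients of $(s\cdot y)^n$ are $\frac{|\alpha|!}{\alpha!}s^\alpha$ for $|\alpha|=n$. Each summand thus follows the decay law in (4) with $h=0$, in the monomial basis.

### 2.4. Optimization problem

Given independent uniform points $y^{(i)}$ and data $u(y^{(i)})+\eta_i$, we fit (5) by least squares:
$$\hat u\in\operatorname*{arg\,min}_{v\in\mathcal M_{m,J}}\ \sum_{i=1}^N\big(v(y^{(i)})-u(y^{(i)})-\eta_i\big)^2.\tag{6}$$
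A minimizer exists because the model is the sum of a subspace and a compact set.

### 2.5. Notational notes

For functions on $\Gamma$, $\|\cdot\|$ is the $L^2$ norm under the law of $Y$, and $\|\cdot\|_\Gamma$ is the supremum norm. We write $\alpha!=\prod_j\alpha_j!$ and $r^\alpha=\prod_jr_j^{\alpha_j}$, and set
$$w_\alpha=\frac{|\alpha|!}{\alpha!}r^\alpha,\qquad W_\alpha=c_\alpha(\phi_{\mathbf 1}),\qquad\kappa_\alpha=\langle y^\alpha,\psi_\alpha\rangle.$$
The set $I_{n,j}$ contains the multi-indices of degree $n$ whose last nonzero entry is in position $j$. Positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise.

## 3. Previous Theoretical Results

### 3.1. Inequalities for polynomials and holomorphic functions

Bayart [13] proved that a homogeneous polynomial $g$ of degree $n$ satisfies
$$\|g\|_{L^2(\mathbb T^d)}\le2^{n/2}\|g\|_{L^1(\mathbb T^d)}\tag{7}$$
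for normalized Haar measure on the torus. This leads to a mixed-norm estimate from the theory of the Bohnenblust–Hille inequality [14, 15]. Appendix A derives the real version that we need.

**Lemma 1.** *If $g(s)=\sum_{|\alpha|=n}g_\alpha s^\alpha$ is real and $n\ge1$, then*
$$\sum_j\Big(\sum_{\alpha\in I_{n,j}}g_\alpha^2\Big)^{1/2}\le6^n\|g\|_\Gamma.$$

The two-constants theorem [16], applied to a slit disc, gives an absolute $\omega\in(0,1)$ such that
$$|h(0)|\le\Big(\max_{[1/4,1/2]}|h|\Big)^{\omega}\Big(\max_{|z|\le1/2}|h|\Big)^{1-\omega}\tag{8}$$
for every $h$ holomorphic in the unit disc.

For polynomials of degree at most $n$ on $\Gamma$ and $2\le t<\infty$, one has $\|g\|_{L^t}\le C_{n,t}\|g\|$, independently of $d$ [17]. In particular,
$$\mathbb E(s\cdot Y)^{2n}\le C_n\|s\|_2^{2n}.\tag{9}$$

### 3.2. Covering and sampling

The Euclidean unit ball in $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Covering an $m$-dimensional Euclidean cube of half-side $\delta$ by balls of radius $\varepsilon$ therefore takes at least
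$$\big(\delta\sqrt m/(3\varepsilon)\big)^m\tag{10}$$
balls.

A family of sets defined by one polynomial inequality of degree at most $n$ in $k$ real parameters has VC dimension at most $C_nk$ [18]. For $N$ independent samples, the expected largest difference between empirical and true probabilities over this family is at most $C_n\sqrt{k/N}$ [19, Section 8.3].

Finally, every $T$-dimensional subspace of $L^2$ admits a weighted least-squares estimator that uses at most $CT$ random points and has mean squared error at most $C$ times the squared best approximation error [12].

## 4. Main Theoretical Results

### 4.1. Theoretical results for arbitrary generative models

**Theorem 1.** *There are absolute constants $C,\theta_0>0$ such that the following holds in the setting of Section 2.1. Let $\varepsilon>0$ and $H=H(\mathcal C_r,\varepsilon)$, so that $H\le H(\mathcal U_r,\varepsilon)$.*

*(a) If $p<\infty$, then for every $\theta<1$,*
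$$T\big((C\tau)^{p+1}M\varepsilon\big)\le6(1+2H)^2.$$

*(b) If $\theta\le\theta_0$, then for every $p\le\infty$,*
$$T(CM\varepsilon)\le6(1+2H)^2.$$

*(c) For every $\theta<1$ and $p\le\infty$,*
$$T(C_\theta M\varepsilon)\le3K(1+2H)^K,\qquad K=\lceil C\tau\log(2\tau)\rceil,$$
*where $C_\theta$ depends only on $\theta$.*

**Corollary 1.** *Let $0<\varepsilon\le1$. Take $A=5(C\tau)^{p+1}M$ in case (a) of Theorem 1, or $A=5CM$ in case (b), and put*
$$T_*=\tfrac12\big(\sqrt{T(A\varepsilon)/6}-1\big).$$

*(i) If $p<\infty$ and $\mathbf c(u)$ is within $\varepsilon$ of the set (3) for every $u\in\mathcal U_r$, then*
$$k\log(1+2LR/\varepsilon)+\ell\log\big(P(1+2\tau/\varepsilon)\big)\ge T_*.$$

*(ii) Suppose a measurable, possibly randomized method uses $N\ge1$ evaluations and, for each $u\in\mathcal U_r$, estimates $\mathbf c(u)$ within $\varepsilon$ with probability at least $1/2$. Assume either that its points are chosen nonadaptively and the data are exact, or that the guarantee holds under arbitrary errors of size at most $\varepsilon$ in each evaluation. Then*
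$$N\log(44N\tau/\varepsilon)\ge T_*.$$

Part (ii) permits any decoder, including one that estimates the signs in (4) from the data. For $\theta\le\theta_0$ and $p=\infty$, it combines with [12] as follows. If such a method reaches accuracy $\varepsilon$ with $N$ evaluations, then linear weighted least squares reaches root mean square accuracy $O(M\varepsilon)$ with $O(N^2\log^2(2N/\varepsilon))$ evaluations.

Two lemmas connect the entropy of $\mathcal C_r$ to the PDE and to recovery methods.

**Lemma 2.** *For every $\mathcal D$, $f$ and $Q$ as in Section 2.1, $\mathcal C_r\subseteq\mathcal U_r$.*

**Lemma 3.** *Under hypothesis (i) or (ii) of Corollary 1, for any $\theta<1$, the left side of the corresponding inequality is at least $H(\mathcal C_r,5\varepsilon)$.*

Corollary 1 follows from Lemma 3 and Theorem 1 at radius $5\varepsilon$. The main step toward Theorem 1 is to find a large product of ellipsoids among the coefficients of each degree.

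**Lemma 4.** *For $n\ge1$, let $\mathcal Z_n$ be the closure of $\{(c_\alpha(u-u'))_{|\alpha|=n}:u,u'\in\mathcal C_r\}$, and put $C_0=4^{1/\omega}$. Then:*

*(i) $C_0^{-n}(\kappa_\alpha w_\alpha s^\alpha)_{|\alpha|=n}\in\mathcal Z_n$ for every $s\in\Gamma$;*

*(ii) $(12C_0)^{-n}\mathcal E_n\subseteq\mathcal Z_n$, where*
$$\mathcal E_n=\Big\{x:\sum_{\alpha\in I_{n,j}}x_\alpha^2/w_\alpha^2\le1\text{ for every }j\Big\}.$$

### 4.2. Theoretical results for sums of decaying terms

**Theorem 2.** *Let $r_j=\theta/d$ with $0<\theta<1$, and let $p=\infty$. Fix $m\ge1$, and assume that $\mathcal D$ is an interval if $m\ge2$. There are $c,C>0$, depending only on $m,\theta,M$, such that the following hold for $d\ge C$ and $Cd^m\le N\le d^{m+1}$.*

*(a) With $J=\lfloor cN/d\rfloor$, for each $u\in\mathcal U_r$ the estimator (6) satisfies*
$$\|u-\hat u\|\le C\big(d^{-m/2}+\|\eta\|_2\big)N^{-1/2}$$
*with probability at least $0.9$.*

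*(b) For $u=\phi_{\mathbf 1}$, every Legendre expansion with at most $cd^{2m}$ terms has error at least $cd^{-m}$, already in degree $2m$.*

*(c) $H(\mathcal C_r,cd^{-m/2}N^{-1/2})\ge cN$.*

*(d) There is $u\in\mathcal U_r$ whose coefficients are at distance at least $c/d$ from every vector (4) with $\|\nu\|_0\le cd^2$, whatever its signs and parameters.*

To see that the exponent in Theorem 1 is sharp, fix $\lambda\in(0,1)$ and set $\varepsilon=\lambda d^{-m}$. By (a), $O(\lambda^{-2}d^m)$ exact samples give accuracy $\varepsilon$ for large $d$. Lemma 3 then gives $H(\mathcal C_r,5\varepsilon)=O_\lambda(d^m\log d)$. By (b), $T(A\varepsilon)\ge cd^{2m}$ whenever $A\lambda<c$. Both statements remain true for finite $p\ge2m$.

Thus, for $p\ge2$, the exponent 2 in Theorem 1(a, b) cannot be lowered, even with larger dimension-independent constants. Moreover, (c) and Lemma 3 show that the sample size in (a) is optimal up to a factor $O(\log d)$ and a constant factor in accuracy.

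### 4.3. Theoretical results near loss of ellipticity

**Theorem 3.** *Let $p=\infty$, and let $\tau$ exceed a sufficiently large absolute constant. Suppose that $A,K>0$ satisfy*
$$T(A\varepsilon)\le A\big(1+H(\mathcal U_r,\varepsilon)\big)^K$$
*for all $d$, all $r$ with $\sum_jr_j\le\theta$, and all $\varepsilon>0$. Then $K\ge c\log\tau/\log\log\tau$.*

## 5. Proofs

### 5.1. PDE outputs and their coefficients

The first proof adapts the harmonic-mean formula for layered media [24] to the level sets of $U_0$.

*Proof of Lemma 2.* Let $\mu$ be the image of the signed measure $\nabla q\cdot\nabla U_0\,dx$ under $U_0$. Its total mass is $Q(U_0)=1$. It has no atoms, because $\nabla U_0=0$ almost everywhere on each level set. Its distribution function is therefore continuous, with limits 0 and 1.

Given a finite mixture $\sum_i\lambda_i\phi_{s^{(i)}}$ with positive weights, we can thus partition $\mathbb R$ into intervals $J_i$ with $\mu(J_i)=\lambda_i$. Set $b_j(x)=r_js_j^{(i)}$ where $U_0(x)\in J_i$.

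Let $\Phi_y$ be the continuous function with $\Phi_y(0)=0$ and slope $\phi_{s^{(i)}}(y)$ on $J_i$. Then $\Phi_y(U_0)\in V$, and the chain rule gives
$$\Big(1-\sum_jb_jy_j\Big)\nabla\Phi_y(U_0)=\nabla U_0.$$
Hence $U(y)=\Phi_y(U_0)$ and $u(y)=\sum_i\mu(J_i)\phi_{s^{(i)}}(y)$. ∎

Let $\mathbb E_\alpha$ denote expectation under the probability density proportional to $\prod_j(1-y_j^2)^{\alpha_j}$. Rodrigues' formula and integration by parts give
$$\langle g,\psi_\alpha\rangle=\frac{\kappa_\alpha}{\alpha!}\,\mathbb E_\alpha\partial^\alpha g,\qquad\kappa_\alpha=\prod_j\prod_{i=1}^{\alpha_j}\frac i{\sqrt{4i^2-1}}.\tag{11}$$
In particular $\kappa_\alpha\ge2^{-|\alpha|}$, $\kappa_{\beta+\gamma}\le\kappa_\gamma$, and
$$c_\alpha(\phi_s)=\kappa_\alpha w_\alpha s^\alpha\,\mathbb E_\alpha\phi_s^{|\alpha|+1}.\tag{12}$$
The last expectation is at least 1 by Jensen's inequality.

Under the one-dimensional weight $(1-y^2)^a$, odd moments vanish and the moment of order $2m$ is
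$$\prod_{i=1}^m\frac{2i-1}{2a+2i+1}=\prod_{i=1}^m\int_0^1(x^2)^a(2i-1)x^{2i}\,dx.$$
Each measure $(2i-1)x^{2i}dx$ has mass less than 1. Taking products and images of these measures, we obtain for every multi-index $\gamma$ a nonnegative measure $\pi_\gamma$ on $[0,1]^d$, of mass at most 1, with
$$\mathbb E_\alpha Y^\gamma=\int x^\alpha\,d\pi_\gamma(x)\qquad\text{for all }\alpha.\tag{13}$$
These moments are therefore nonnegative and nonincreasing in $\alpha$. By (11), every monomial has nonnegative Legendre coefficients.

**Lemma 5.** *For $u\in\mathcal U_r$, $|c_\alpha(u)|\le MW_\alpha$. Moreover,*
$$W_{\beta+\gamma}\le\binom{|\beta|+|\gamma|}{|\beta|}\tau^{|\beta|}w_\beta W_\gamma,\qquad\sum_{|\gamma|=n}W_\gamma\le\tau\theta^n.\tag{14}$$

*Proof.* Define self-adjoint operators on $V$ by $\langle B_jv,v'\rangle_V=\int b_j\nabla v\cdot\nabla v'$. Then $\|B_j\|\le r_j$. With $B(y)=\sum_jy_jB_j$,
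$$u(y)=\sum_{n\ge0}u_n(y),\qquad u_n(y)=\langle q,B(y)^nU_0\rangle_V.\tag{15}$$
The coefficient of $y^\gamma$ has modulus at most $Mw_\gamma$, and $w_\gamma$ is the corresponding coefficient of $\phi_{\mathbf 1}$. Nonnegativity of the Legendre coefficients of monomials gives the first claim.

Next, $w_{\beta+\gamma}\le\binom{|\beta|+|\gamma|}{|\beta|}w_\beta w_\gamma$. Powers of $\phi_{\mathbf 1}$ have nonnegative Taylor coefficients, so $\phi_{\mathbf 1}\le\tau$ and (13) yield
$$\mathbb E_{\beta+\gamma}\phi_{\mathbf 1}^{|\beta|+|\gamma|+1}\le\tau^{|\beta|}\,\mathbb E_{\beta+\gamma}\phi_{\mathbf 1}^{|\gamma|+1}\le\tau^{|\beta|}\,\mathbb E_\gamma\phi_{\mathbf 1}^{|\gamma|+1}.$$
Together with (12), this proves the first inequality in (14).

The Legendre coefficients of $(r\cdot y)^i$ are nonnegative and vanish above degree $i$. Evaluating at $\mathbf 1$, where every $\psi_\gamma\ge1$, shows that their sum is at most $\theta^i$. Summing over $i\ge n$ proves the second inequality. ∎

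### 5.2. Results for arbitrary generative models

*Proof of Lemma 4.* The set $\mathcal Z_n$ is closed, convex and symmetric. Fix a real vector $(v_\alpha)_{|\alpha|=n}\ne0$ and define
$$F(s)=\sum_\alpha v_\alpha c_\alpha(\phi_s),\qquad F_0(s)=\sum_\alpha v_\alpha\kappa_\alpha w_\alpha s^\alpha.$$
Since $\phi_0\equiv1$, the support function of $\mathcal Z_n$ at $v$ is at least $\|F\|_\Gamma$.

Expanding (12) and using (13), we have $F(zs)=z^n\sum_{i\ge0}z^iF_i(s)$, where
$$F_i(s)=\binom{n+i}{i}\sum_{|\gamma|=i}w_\gamma s^\gamma\int F_0(x_1s_1,\dots,x_ds_d)\,d\pi_\gamma(x).$$
As $\sum_{|\gamma|=i}w_\gamma\le1$, it follows that $\|F_i\|_\Gamma\le\binom{n+i}{i}\|F_0\|_\Gamma$.

Choose $s\in\Gamma$ maximizing $|F_0|$, and let $h(z)=\sum_iz^iF_i(s)/F_0(s)$. This function is holomorphic in the unit disc, $h(0)=1$, and $|h(z)|\le2^{n+1}\le4^n$ for $|z|\le1/2$. By (8), some $z\in[1/4,1/2]$ has $|h(z)|\ge4^{-n(1-\omega)/\omega}$. Therefore
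$$\|F\|_\Gamma\ge z^n|h(z)|\,\|F_0\|_\Gamma\ge C_0^{-n}\|F_0\|_\Gamma.$$
Comparing support functions proves (i). Lemma 1 and $\kappa_\alpha\ge2^{-n}$ give
$$\|F_0\|_\Gamma\ge12^{-n}\sum_j\Big(\sum_{\alpha\in I_{n,j}}w_\alpha^2v_\alpha^2\Big)^{1/2}.$$
The sum is the support function of $\mathcal E_n$, which proves (ii). ∎

Small entropy now forces all but a few axes of these ellipsoids to be short.

**Lemma 6.** *Let $H=H(\mathcal C_r,\varepsilon)$, and let $n$ be an integer with $1\le n\le p$. There is a set $A_n$ of at most $2H/n$ multi-indices of degree $n$ such that*
$$\sum_j\sigma_{n,j}^2\le C_1^n\varepsilon^2,\qquad\sigma_{n,j}:=\max\{w_\alpha:\alpha\in I_{n,j}\setminus A_n\}.$$
*Here $C_1\ge1$ is absolute, and an empty maximum is zero.*

*Proof.* The set $\mathcal Z_n$ is covered by $e^{2H}$ balls of radius $2\varepsilon$. By Lemma 4, $\mathcal E_n$ is covered by as many balls of radius $\varepsilon'=2(12C_0)^n\varepsilon$. Put
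$$m_0=\lfloor2H/n\rfloor+1,\qquad\delta=3e^n\varepsilon'/\sqrt{m_0}.$$
Since $e^{nm_0}>e^{2H}$, (10) shows that $\mathcal E_n$ contains no $m_0$-dimensional cube of half-side $\delta$.

List the semi-axes of the $j$th ellipsoid as $a_{j,1}\ge a_{j,2}\ge\cdots$, followed by zeros. The indices $i$ with $a_{j,i}^2\ge i\delta^2$ form an initial segment, of length $N_j$ say. Let $A_n$ collect the corresponding multi-indices over all $j$.

If $N_j\ge1$, the $j$th ellipsoid contains an $N_j$-dimensional cube of half-side $\delta$. Also $\sigma_{n,j}^2<(N_j+1)\delta^2\le2N_j\delta^2$.

If $N_j=0$, then $\sigma_{n,j}=a_{j,1}<\delta$. Collect these $j$ greedily into $g$ groups, each with $\sum\sigma_{n,j}^2\in[\delta^2,2\delta^2)$, leaving a remainder with sum below $\delta^2$. The product of the ellipsoids in one group contains a centered segment of half-length $\delta$.

All these cubes and segments lie in mutually orthogonal subspaces. Their product is a cube in $\mathcal E_n$ of dimension $|A_n|+g$. Hence $|A_n|+g\le m_0-1\le2H/n$, and
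$$\sum_j\sigma_{n,j}^2\le(2|A_n|+2g+1)\delta^2\le2m_0\delta^2=72(12eC_0)^{2n}\varepsilon^2.\qquad∎$$

We next build one index set from the $A_n$. Fix an integer $K\ge2$. Write a multi-index of degree $n$ as
$$\alpha=e_{j_1}+\dots+e_{j_n},\qquad j_1\ge\dots\ge j_n.$$
For $1\le i\le K$, its $i$th *strand* is $e_{j_i}+e_{j_{i+K}}+e_{j_{i+2K}}+\cdots$. The degree $m_i$ of this strand depends only on $n$, $i$ and $K$, and equals $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$. With $A_0=\{0\}$, let $\Lambda$ consist of those $\alpha$ with $|\alpha|\le p$ whose $i$th strand belongs to $A_{m_i}$ for every $i$.

**Lemma 7.** *We have $|\Lambda|\le3K(1+2H)^K$. For each integer $1\le n\le p$,*
$$\sum_{|\alpha|=n,\ \alpha\notin\Lambda}W_\alpha^2\le\varepsilon^2D_n,\qquad D_n:=\sum_{i=1}^{\min(K,n)}\binom n{m_i}^3(2C_1\tau^4)^{m_i}\theta^{2(n-m_i)}.\tag{16}$$

*Proof.* A multi-index is the sum of its strands. In degree $aK+t$, with $0\le t<K$, the set $\Lambda$ thus has at most $|A_{a+1}|^t|A_a|^{K-t}$ members. This is at most $(1+2H)^K$ for $a=0$, and at most $(2H/a)^K$ for $a\ge1$. Since $1+\sum_{a\ge1}a^{-2}<3$, the size bound follows.

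Fix $n$ and $i\le\min(K,n)$, and put $m=m_i$. Consider the $\alpha$ whose $i$th strand $\beta$ is not in $A_m$. Write $\gamma=\alpha-\beta$ and $j=j_i$. Then $\beta\in I_{m,j}$, and (14) gives
$$W_\alpha\le\binom nm\tau^m\sigma_{m,j}W_\gamma.\tag{17}$$

We count the $\alpha$ that give the same pair $(j,\gamma)$. The multi-index $\gamma$ determines every entry of the sorted list outside the $i$th strand. In particular, it determines $l_t=j_{i+tK-1}$ for $1\le t<m$. Put $l_m=1$. The unknown entries satisfy $l_t\ge j_{i+tK}\ge l_{t+1}$, so there are at most
$$\rho(\gamma)=\prod_{t=1}^{m-1}(l_t-l_{t+1}+1)$$
choices.

The decay of $r$ compensates for this count. Let $\beta'=\sum_{t<m}e_{l_t}$, so $\beta'\le\gamma$. Write its support as $v_1>\dots>v_h$, and set $v_{h+1}=0$ and $\Delta_a=v_a-v_{a+1}$. Then
$$\rho(\gamma)\le2^{m-1}\prod_{a\le h}\Delta_a.$$
Because $r$ is nonincreasing, $\sum_ar_{v_a}\Delta_a\le\theta$. The multinomial theorem now gives
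$$w_{\beta'}\rho(\gamma)\le2^{m-1}\frac{(m-1)!}{\beta'!}\prod_a(r_{v_a}\Delta_a)^{\beta'_{v_a}}\le(2\theta)^{m-1}.$$
For $m=1$ this holds with empty products. Apply both parts of (14) to $\gamma=\beta'+(\gamma-\beta')$:
$$W_\gamma\rho(\gamma)\le\binom{n-m}{m-1}(2\tau\theta)^{m-1}\,\tau\theta^{n-2m+1}\le\binom nm(2\tau)^m\theta^{n-m}.\tag{18}$$

By (17), the sum of $W_\alpha^2$ over the multi-indices under consideration is at most
$$\binom nm^2\tau^{2m}\sum_j\sigma_{m,j}^2\sum_{|\gamma|=n-m}W_\gamma^2\rho(\gamma).$$
Lemma 6, (18) and (14) bound this by
$$\tau\binom nm^3(2C_1\tau^3)^m\theta^{2(n-m)}\varepsilon^2.$$
Summing over $i$ proves (16). ∎

*Proof of Theorem 1.* By Lemmas 5 and 7, the coefficients of any $u\in\mathcal U_r$ of degree at most $p$ outside $\Lambda$ have squared norm at most $M^2\varepsilon^2\sum_{n\le p}D_n$.

For $K=2$ we have $m_i\le(n+1)/2$, so
$$D_n\le2\cdot8^n(2C_1\tau^4)^{(n+1)/2}\theta^{n-1}.$$
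For finite $p$ the sum is at most $(C\tau)^{2p+2}$, proving (a). If $\theta\le\theta_0:=(64\sqrt{2C_1})^{-1}$, then $\tau\le2$ and these bounds decrease geometrically with ratio at most $1/2$. This proves (b).

For general $K$, use $\binom nm\le(en/m)^m$ and $m_i/n\to1/K$. Since $\theta^{2-2/K}\le\theta\le e^{-1/\tau}$,
$$\limsup_{n\to\infty}D_n^{1/n}\le\big(2C_1e^3K^3\tau^4\big)^{1/K}e^{-1/\tau}.$$
This is less than 1 for $K=\lceil C\tau\log(2\tau)\rceil$ with $C$ large. The numbers $D_n$ then depend only on $n$ and $\theta$ and have a finite sum, proving (c). ∎

### 5.3. Results for sums of decaying terms

The proof of Theorem 2(a) combines Maurey's sampling argument [21] with the small-ball method [20]. For $m=1$, the mechanism is that of low-rank matrix recovery from rank-one measurements [22]. Constants in this subsection may depend on $m,\theta,M$.

*Proof of Theorem 2(a).* We first show that some $u^*\in\mathcal M_{m,J}$ satisfies
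$$\|u-u^*\|\le Cd^{-(m+1)/2}J^{-1/2}+Cd^{-m-1/2}.\tag{19}$$

The remainder of (15) after degree $2m$ is $\langle q,(I-B(y))^{-1}B(y)^{2m+1}U_0\rangle_V$. Its mean square is at most
$$\tau^2\|q\|_V^2\,\mathbb E\langle U_0,B(Y)^{4m+2}U_0\rangle_V\le\tau^2M^2\,\mathbb E(r\cdot Y)^{4m+2}\le Cd^{-2m-1}.$$
Here we expanded the power and used (9) and the nonnegativity of the moments of $Y$. Terms of degree at most $m$ already belong to the model. It remains to approximate $u_n$ for $m<n\le2m$.

If $m=1$, then $u_2(y)=y^{\mathsf T}Xy$, where $X$ is the symmetric part of $(\langle B_iq,B_jU_0\rangle_V)_{i,j}$. Its nuclear norm is at most
$$\Big(\sum_i\|B_iq\|_V^2\Big)^{1/2}\Big(\sum_j\|B_jU_0\|_V^2\Big)^{1/2}\le M/d.$$
Keeping the $J$ eigenvalues of largest modulus leaves a matrix $X'$ with $\|X'\|_F\le M/(d\sqrt J)$. The variance of $Y^{\mathsf T}X'Y$ is at most $\|X'\|_F^2$, and its mean can be put into the constant term. This gives (19).

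If $m\ge2$, rescale $\mathcal D$ to $(0,1)$ and identify elements of $V$ with their derivatives. Then $B(y)$ multiplies by $b(x)\cdot y$ and subtracts the spatial mean. Expanding $B(y)^n$ into $2^n$ terms expresses $u_n$ as an integral of products $\prod_{i=1}^n(b(x_i)\cdot y)$ against a signed measure of total variation at most $2^nM$.

Apply the polarization identity
$$t_1\cdots t_n=\frac1{n!}\,\mathbb E_\xi\Big[\xi_1\cdots\xi_n\Big(\sum_i\xi_it_i\Big)^n\Big],$$
where the $\xi_i$ are independent uniform signs. Since $\|b(x)\|_2\le d^{-1/2}$, we obtain
$$u_n(y)=\int_{\|s\|_2\le1}(s\cdot y)^n\,d\mu_n(s),\qquad\|\mu_n\|_{\mathrm{TV}}\le Cd^{-n/2}.$$
Draw $J$ independent points from the normalized measure $|\mu_n|$, with weights $\pm\|\mu_n\|_{\mathrm{TV}}/J$ carrying the sign of $\mu_n$. The resulting sum is unbiased, and by (9) its expected squared error is at most $Cd^{-n}/J$. Some realization therefore gives (19). In both cases the weights have modulus at most 1 for large $d$.

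For recovery, let $g$ range over the differences of elements of $\mathcal M_{m,J}$. The sets $\{y:g(y)^2\ge\|g\|^2/2\}$ are defined by a polynomial inequality of degree at most $4m+2$ in at most $C(d^m+Jd)$ parameters. Each has probability at least a fixed $c_0>0$, by the Paley–Zygmund inequality and $\|g\|_{L^4}\le C\|g\|$.

Choose the constant in $J=\lfloor cN/d\rfloor$ small, and then the constant in $N\ge Cd^m$ large. By Section 3.2 and Markov's inequality, with probability at least $0.95$ every such set contains at least $c_0N/2$ sample points. Writing $\|\cdot\|_N$ for the empirical $L^2$ norm, we then have
$$\|g\|_N^2\ge(c_0/4)\|g\|^2$$
for all these $g$. This is the set-restricted eigenvalue condition of [2] with zero slack.

Minimality in (6) gives
$$\|\hat u-u^*\|_N\le2\|u-u^*\|_N+2\|\eta\|_2/\sqrt N.$$
By Markov's inequality, $\|u-u^*\|_N^2\le20\|u-u^*\|^2$ with probability at least $0.95$. Finally, (19) is at most $Cd^{-m/2}N^{-1/2}$ because $N\le d^{m+1}$. Combining these bounds proves (a). ∎

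*Proof of Theorem 2(b).* There are $\binom d{2m}$ multi-indices of degree $2m$ with entries in $\{0,1\}$. By (12), each has $W_\alpha\ge\kappa_\alpha w_\alpha\ge cd^{-2m}$. An expansion that omits half of them has error at least $cd^{-m}$. ∎

*Proof of Theorem 2(c).* Put $n=m+1$. Choose $n$ disjoint blocks of $d'$ coordinates, where $d'$ is a power of two between $d/(2n)$ and $d/n$. Project $\mathcal Z_n$ onto the multi-indices having one unit entry in each block.

By Lemma 4(i), this projection contains $cd^{-n}$ times the convex hull of the tensors $s^{(1)}\otimes\dots\otimes s^{(n)}$ with $s^{(i)}\in[-1,1]^{d'}$.

Let $J'=\min(\lceil N/d\rceil,(d')^m)$, which is comparable to $N/d$. Choose $J'$ distinct $m$-fold tensor products $h_t$ of rows of a Hadamard matrix. They are orthogonal, so
$$\Big\{\frac1{J'}\sum_tx_t\otimes h_t:x_t\in[-1,1]^{d'}\Big\}$$
is a cube in that convex hull, of dimension $J'd'\ge cN$ and half-side $(d')^{m/2}/J'$. After scaling by $cd^{-n}$, its half-diagonal is at least $cd^{-m/2}N^{-1/2}$. Since $\mathcal Z_n$ is covered by $e^{2H(\mathcal C_r,\varepsilon)}$ balls of radius $2\varepsilon$, (10) proves the claim. ∎

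*Proof of Theorem 2(d).* Let $s,s'$ be the indicator vectors of disjoint sets $I,I'$ of size $\lfloor d/2\rfloor$, and take $u=(\phi_s+\phi_{s'})/2$. By (12), for $i\ne j$ the coefficient $c_{e_i+e_j}(u)$ has a common value $a\ge\theta^2/(3d^2)$ when both indices lie in $I$ or both in $I'$. It is zero when one lies in each.

Before the sparse correction, the magnitudes in (4) at these multi-indices have the form $x_ix_j$ with $x\ge0$. For distinct $i,i'\in I$ and distinct $j,j'\in I'$,
$$(x_ix_{i'})(x_jx_{j'})=(x_ix_j)(x_{i'}x_{j'}).$$
At least one of these four magnitudes is therefore wrong by $a/2$ or more.

There are at least $cd^4$ such quadruples, and each pair occurs in at most $Cd^2$ of them. Thus at least $cd^2$ entries are wrong by $a/2$ or more. If $\nu$ changes at most half of those entries, the remaining error is at least $c/d$. ∎

### 5.4. Results near loss of ellipticity

*Proof of Theorem 3.* Take $r_j=\theta/d$ and $\varepsilon=(1000\tau)^{-d}$. We let $d\to\infty$ with $\theta\ge1/2$ fixed.

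We first bound the term count below. For $x\ge(a+1)^2$, Rodrigues' formula and the substitution $y=1-t/x$ give
$$\langle e^{xy},\psi_a\rangle=\frac{\sqrt{2a+1}\,e^x}{2x}\int_0^{2x}\frac{t^ae^{-t}}{a!}\Big(1-\frac t{2x}\Big)^a dt\ge\frac{e^x}{4x}.$$
The last step uses $\mathbf 1_{t\le2x}(1-t/(2x))^a\ge1-(a+1)t/(2x)$ for $t\ge0$.

Writing $\phi_{\mathbf 1}$ as a Laplace integral gives
$$W_\alpha=\frac d\theta\int_0^\infty\prod_j\Big(e^{-x/\theta}\langle e^{xy},\psi_{\alpha_j}\rangle\Big)\,dx.$$
The integrand is nonnegative, and $e^{x-x/\theta}\ge e^{-4}$ on $[\tau,2\tau]$. Hence $W_\alpha\ge(500\tau)^{-d}$ whenever $\alpha_j+1\le\sqrt\tau$ for all $j$. Once $2^d>A$, this implies
$$T(A\varepsilon)\ge\lfloor\sqrt\tau\rfloor^d.\tag{20}$$

We now bound the entropy above. By (15), every $u\in\mathcal U_r$ is holomorphic and bounded by $2\tau M$ on the polydisc of radius $1+1/(2\tau)$.

Partition $[-1,1]$ at the points $\pm(1-2^{-i})$ for $0\le i\le\lceil\log_2\tau\rceil$. For each interval, the disc about its midpoint with radius equal to its length lies in $|z|\le1+1/(2\tau)$. The product partition has at most $(C\log\tau)^d$ boxes.

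Rescale each box to $\Gamma$. By Cauchy's estimate, the Taylor coefficients of $u$ at its center are bounded by $2\tau M\,2^{-|\alpha|}$. Truncation at total degree $n$ has uniform error at most
$$2\tau M\,2^{-n/2}\sum_\alpha2^{-|\alpha|/2}\le2\tau M\,2^{-n/2}4^d.$$
For large $d$, this is at most $\varepsilon/2$ with $n=\lceil Cd\log\tau\rceil$.

There are $\binom{n+d}{d}\le(C\log\tau)^d$ coefficients per box. Rounding each to precision $\varepsilon/(2\binom{n+d}{d})$ leaves at most $e^{Cd\log\tau}$ possible values per coefficient. Therefore
$$H(\mathcal U_r,\varepsilon)\le Cd\log\tau\,(C\log\tau)^{2d}.\tag{21}$$

Insert (20) and (21) into the assumed inequality, take $d$th roots, and let $d\to\infty$. We obtain $\lfloor\sqrt\tau\rfloor\le(C\log\tau)^{2K}$, which proves the theorem. ∎

## 6. Discussion

At fixed degree $p\ge2$ or small contrast, the largest worst-case saving that a generative model can offer for (2) is a square root of the number of Legendre terms. This statement is up to logarithms and constant factors in accuracy. The full saving already appears when $N$ is a multiple of $d$, the regime for which GenMod was designed. In our example it is reached by the sums suggested in [1], and the single decay law does not reach it.

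The lower bounds allow discontinuous $b_j$ and concern the whole class $\mathcal U_r$. They do not conflict with the experiments in [1] on particular problems. Nor do they limit models trained with knowledge of the particular $b_j$. The upper bound counts evaluations only: problem (6) is nonconvex, and we give no efficient algorithm for it.

We have not optimized $\theta_0$, and the proof gives a small value. For unrestricted degree, the best exponent as $\theta\to1$ lies between $c\log\tau/\log\log\tau$ and $C\tau\log\tau$. Its exact growth remains open, as does the largest $\theta$ at which it equals 2.

## References

1. J. Wentz, A. Doostan, GenMod: A generative modeling approach for spectral representation of PDEs with random inputs, arXiv:2201.12973.
2. A. Bora, A. Jalal, E. Price, A. Dimakis, Compressed sensing using generative models, ICML, 2017.
3. M. Dhar, A. Grover, S. Ermon, Modeling sparse deviations for compressed sensing using generative models, ICML, 2018.
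4. A. Doostan, H. Owhadi, A non-adapted sparse approximation of PDEs with stochastic inputs, J. Comput. Phys. 230 (2011).
5. J. Beck, R. Tempone, F. Nobile, L. Tamellini, On the optimal polynomial approximation of stochastic PDEs by Galerkin and collocation methods, Math. Models Methods Appl. Sci. 22 (2012).
6. A. Cohen, R. DeVore, C. Schwab, Convergence rates of best N-term Galerkin approximations for a class of elliptic sPDEs, Found. Comput. Math. 10 (2010).
7. Z. Liu, J. Scarlett, Information-theoretic lower bounds for compressive sensing with generative models, arXiv:1908.10744.
8. A. Kamath, S. Karmalkar, E. Price, Lower bounds for compressed sensing with generative models, arXiv:1912.02938.
9. B. Adcock, N. Dexter, S. Moraga, Optimal approximation of infinite-dimensional holomorphic functions, arXiv:2305.18642.
10. A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk, Optimal stable nonlinear approximation, arXiv:2009.09907.
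11. M. Bachmayr, A. Cohen, Kolmogorov widths and low-rank approximations of parametric elliptic PDEs, arXiv:1502.03117.
12. M. Dolbeault, A. Cohen, Optimal pointwise sampling for $L^2$ approximation, J. Complexity 68 (2022).
13. F. Bayart, Hardy spaces of Dirichlet series and their composition operators, Monatsh. Math. 136 (2002).
14. A. Defant, L. Frerick, J. Ortega-Cerdà, M. Ounaïes, K. Seip, The Bohnenblust–Hille inequality for homogeneous polynomials is hypercontractive, Ann. of Math. 174 (2011).
15. F. Bayart, A. Defant, L. Frerick, M. Maestre, P. Sevilla-Peris, Multipliers of Dirichlet series and monomial series expansions of holomorphic functions in infinitely many variables, Math. Ann. 368 (2017).
16. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
17. A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. 8 (2001).
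18. P. Goldberg, M. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. 18 (1995).
19. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
20. V. Koltchinskii, S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, Int. Math. Res. Not. (2015).
21. G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, 1980–1981.
22. R. Kueng, H. Rauhut, U. Terstiege, Low rank matrix recovery from rank one measurements, Appl. Comput. Harmon. Anal. 42 (2017).
23. R. Kunsch, E. Novak, M. Wnuk, Randomized approximation of summable sequences: adaptive and non-adaptive, arXiv:2308.01705.
24. G. Milton, *The Theory of Composites*, Cambridge University Press, 2002.

## Appendix A. Additional proofs

### A.1. Proof of Lemma 1

Assume $\|g\|_\Gamma=1$. We first pass to complex arguments by a device of Visser. For $z$ in the closed unit polydisc, the $n$th Fourier coefficient of $t\mapsto g(\operatorname{Re}(e^{it}z))$ is $2^{-n}g(z)$. Hence $|g(z)|\le2^n$.

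For $z,\zeta\in\mathbb T^d$, homogeneity and Cauchy's estimate for $t\mapsto g(z+t\zeta)$ on $|t|\le1$ give $|\sum_j\zeta_j\partial_jg(z)|\le4^n$. Choosing the phases $\zeta_j$ yields $\sum_j|\partial_jg(z)|\le4^n$. Integrate and apply (7) to each derivative:
$$\sum_j\Big(\sum_\alpha\alpha_j^2g_\alpha^2\Big)^{1/2}\le2^{n/2}4^n\le6^n.$$
The claim follows because $\alpha_j\ge1$ on $I_{n,j}$. ∎

### A.2. Proof of Lemma 3

Every $u\in\mathcal C_r$ satisfies $0<u\le\tau$ and $|u-1|\le\tau$.

*Generative models.* The domain $\Omega$ has an $\varepsilon/L$-net of size at most $(1+2LR/\varepsilon)^k$. Thus $\mathbf c(\mathcal C_r)$ lies within $2\varepsilon$ of a union of at most $(1+2LR/\varepsilon)^kP^\ell$ affine spaces of dimension $\ell$. Its projection onto each lies in a ball of radius $\tau$, which has an $\varepsilon$-net of size at most $(1+2\tau/\varepsilon)^\ell$. Multiplying these counts proves the claim.

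For the sampling statements, take a maximal family $u_1,\dots,u_J\in\mathcal C_r$ whose coefficient vectors are more than $5\varepsilon$ apart. It is finite because Lemma 5 makes $\mathbf c(\mathcal C_r)$ totally bounded. Then $H(\mathcal C_r,5\varepsilon)\le\log J$.

*Inexact data.* Round each evaluation down to a multiple of $\varepsilon$. For a fixed random seed, even an adaptive method then has at most $(1+\tau/\varepsilon)^N$ possible outputs. Each is accurate for at most one $u_t$. Averaging over $t$ and the seed gives $J\le2(1+\tau/\varepsilon)^N$, which suffices.

*Exact nonadaptive data.* As in other average-case lower bounds, such as [23], we hide the signal with a random perturbation inside the class. Put $m=\lceil4N\tau/\varepsilon\rceil$. Independently draw $t_0,\dots,t_m$ uniformly from $\{1,\dots,J\}$ and $\lambda_1,\dots,\lambda_m$ uniformly from $[0,1]$. Since $1=\phi_0\in\mathcal C_r$,
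$$u=\frac12u_{t_0}+\frac1{2m}\sum_{i=1}^m\big(\lambda_iu_{t_i}+1-\lambda_i\big)\in\mathcal C_r.$$
Fix the seed, and hence the sample points. Let $x_t\in\mathbb R^N$ contain the sampled values of $u_t-1$. The data are equivalent to $mx_{t_0}+\sum_i\lambda_ix_{t_i}$.

For any set of labels, select the lexicographically first subset whose vectors form a basis of maximal volume for their span. Deleting unselected labels leaves this selection unchanged. By Cramer's rule, every vector in the set has coordinates in $[-1,1]$ in the selected basis.

Call $t_0$ *good* if $x_{t_0}$ has such a representation in the basis selected from $t_1,\dots,t_m$. Deleting one position from $t_0,\dots,t_m$ changes the selection for at most $N$ of the positions. By exchangeability, $t_0$ fails to be good with probability at most $N/(m+1)<1/4$.

Condition on $t_1,\dots,t_m$, and let $\mathcal B$ contain one position for each selected label. Condition also on $\lambda_i$ for $i\notin\mathcal B$. For good $t_0$, write $x_{t_0}=\sum_{i\in\mathcal B}\xi_ix_{t_i}$. The output is then a function of
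$$z=(m\xi_i+\lambda_i)_{i\in\mathcal B},$$
which is uniform on a unit cube inside $[-m,m+1]^{\mathcal B}$.

Under this conditioning, inputs with different $t_0$ have coefficient distance greater than $5\varepsilon/2-N\tau/(2m)>2\varepsilon$. The sets of $z$ on which the method succeeds are therefore disjoint for different good $t_0$. Their total volume is at most $(2m+1)^N$. Averaging over the conditioning and the seed gives
$$\frac12\le\frac14+\frac{(2m+1)^N}{J}.$$
Hence $J\le4(2m+1)^N\le(44N\tau/\varepsilon)^N$. ∎
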